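# Minimax Doubly Robust Estimators for Arbitrary Learners: The Exact Cost of Using Data Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators with split training are unbiased however their outcome predictions are learned. Witter and Musco showed that the variance is a held-out prediction error plus a second term, which comes from using each observation for both training and estimation. The second term can double the variance. We remove it without any assumption on the learner, and then determine the best accuracy that an estimator can guarantee from held-out error. Given a bound on the learner's error at each training size, the minimax squared error is asymptotically the reciprocal of the value of an explicit linear program, divided by the number of observations. An exactly unbiased estimator that mixes training sizes achieves this bound in every finite population. The matching lower bound has the sharp constant and covers all estimators, including biased ones and ones that do not split. For the usual power-law learning curves, the minimax risk is the first term of Witter and Musco alone. For steeper curves, mixing can beat every single training size by an unbounded factor.

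## 1 Introduction

We study treatment effect estimation in a fixed population where treatments are assigned independently with known probabilities. A standard way to reduce variance is to adjust each outcome by a learned prediction. If the prediction for an observation is trained on other observations, the adjustment adds no bias. This holds even for learners with no theory behind them, such as large neural networks.

Variance is harder to control. When one observation helps predict a second and the second helps predict the first, their errors become correlated. Accurate predictions then need not give an equally accurate estimate. We illustrate the problem before stating it formally.

### 1.1 Using Data Twice

Suppose every treatment outcome is $1$, every control outcome is $-1$, and treatments are fair coin flips. The learner predicts the average outcome in its training set. If we split $n$ observations into equal halves and let each half predict the other, the doubly robust estimator has variance $16/n^2$. Prediction error accounts for only $8/n^2$. The rest arises because the two halves make the same error.

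Now seat the observations in a circle and train the prediction for each one on the next $\lfloor (n-1)/2\rfloor$. The predictions are essentially as accurate as before, and the variance falls to about $8/n^2$. Our goal is to find the best way to use a learner when all we know about it is its accuracy.

### 1.2 Treatment Effect Estimation

A *population* consists of $n\ge2$ observations with fixed covariates $\mathbf x_i$ and fixed potential outcomes $y_i^{(1)},y_i^{(0)}\in\mathbb R$. The assignments $z_i\in\{0,1\}$ are independent, with known propensity scores $p_i=\Pr(z_i=1)\in(0,1)$. The target is
$$\tau=\frac1n\sum_{i=1}^n\big(y_i^{(1)}-y_i^{(0)}\big).$$
An *estimator* is any measurable, possibly randomized, function of the data $(\mathbf x_i,p_i,z_i,y_i^{(z_i)})_{i\in[n]}$. The doubly robust estimator with adjustments $\hat y_i$ is
$$\hat\tau=\frac1n\sum_{i=1}^n\left(z_i\frac{y_i^{(1)}-\hat y_i}{p_i}-(1-z_i)\frac{y_i^{(0)}-\hat y_i}{1-p_i}\right).\tag{1}$$

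A *learner* is any measurable rule that maps the data in a set $S\subseteq[n]$ to functions $f_S^{(1)},f_S^{(0)}$. Randomized learners are handled by conditioning on their seed. For $i\notin S$, the learner's adjustment and weighted error are
$$\hat y_{i,S}=(1-p_i)f_S^{(1)}(\mathbf x_i)+p_if_S^{(0)}(\mathbf x_i),$$
$$e_{i,S}=\sqrt{\tfrac{1-p_i}{p_i}}\big(y_i^{(1)}-f_S^{(1)}(\mathbf x_i)\big)+\sqrt{\tfrac{p_i}{1-p_i}}\big(y_i^{(0)}-f_S^{(0)}(\mathbf x_i)\big).$$
Its *learning curve* on the population is
$$L_s=\frac1n\sum_{i=1}^n\mathbb E_{\mathbf z,S}\big[e_{i,S}^2\big],\qquad s=0,\dots,n-1,$$
where $S$ is a uniformly random $s$-element subset of $[n]\setminus\{i\}$.

Witter and Musco [WM24] randomly partition the observations into two parts and train the adjustment for $i$ on the part $S(i)$ that does not contain $i$. Their Theorem 1 states that (1) is then unbiased with variance $V_1+V_2$, where
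$$V_1=\frac1{n^2}\sum_i\mathbb E\big[e_{i,S(i)}^2\big],\qquad V_2=\frac1{n^2}\sum_{i\ne j}\mathbb E\big[(\Delta_j\hat y_i)(\Delta_i\hat y_j)\big].\tag{2}$$
Here $\Delta_j$ is the change when $z_j$ moves from $0$ to $1$. Unless stated otherwise, we draw the partition with fair coins. Then $V_1=\frac1n\sum_sb_sL_s$ for the binomial weights $b_s=\binom{n-1}{s}2^{-(n-1)}$.

### 1.3 Related Work

Unbiased adjustment with held-out predictions is developed in [AM13, WDTT16, WG18]. The closest result to ours is (2). Wu and Gagnon-Bartsch [WG18] give a similar decomposition for leave-one-out training, and the product form of $V_2$ also appears in cross-validation [KLVV13]. Such covariances are usually controlled through stability or consistency of the learner [CCD+18], or absorbed into a constant multiple of its error [MWB22]. Fava [Fav26] estimates the correlation between folds in nonregular problems where it persists. For linear learners, finite-population bounds and exact formulas are given in [GAM+23, AGJJ25].

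Training on past observations only makes the errors a martingale difference sequence [BKL99, LM24, LZ26]. This eliminates the covariances, but early predictions use very little data. Averaging over many splits is also standard [CCD+18]. Such averaging is known to damp high-order interactions [BS06] and to stabilize arbitrary learners [SBW24]. Our upper bound combines this idea with the usual orthogonal expansion for independent bits [OD14].

Sharp minimax results are known for bounded outcomes [AL26, SDT26]. Structure-agnostic lower bounds [BKW23, JS24] share our view of the learner as a black box, and identify optimal rates given fitted nuisance functions. We instead ask how training and estimation should share the data, and we determine the constant. To our knowledge, the minimax risk for a given learning curve was not previously known.

### 1.4 Our Contributions

1. We extend the analysis of [WM24] to any mixture of training sizes, and bound the whole variance by the learning curve alone (Theorem 1). In particular, $V_1+V_2$ improves to at most $V_1+\min\{V_2,0\}$ under the same assumptions (Proposition 2).
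2. We find the minimax risk over all estimators for a given learning curve, with the sharp constant (Theorem 3). This settles a worst-case form of the question in [WM24] about methods that do not split.
3. For fair-coin assignment, we prove exact optimality at every $n$. Any guarantee that is linear in the learning curve and achievable for all learners already follows from Theorem 1 (Theorem 4).

## 2 Doubly Robust Analysis

Our estimator averages each adjustment over training sets of several sizes.

> **Algorithm 1: Doubly Robust Estimator with Mixed Training**
>
> **Input:** the data, a learner, and a probability vector $\mathbf w=(w_0,\dots,w_{n-1})$.
>
> 1. For each $i$, let $\mathcal D_i$ be the distribution that draws a size $s\sim\mathbf w$ and then a uniformly random $s$-element subset of $[n]\setminus\{i\}$.
> 2. Set $\hat y_i=\mathbb E_{S\sim\mathcal D_i}[\hat y_{i,S}]$, holding the data fixed.
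> 3. **Return** the estimator (1), denoted $\hat\tau_{\mathbf w}$.

We discuss below how to replace the average with a few samples. To state the variance, let
$$\phi_i=\frac{z_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad\phi_T=\prod_{j\in T}\phi_j,\qquad\hat e_{i,S}(T)=\mathbb E_{\mathbf z}[e_{i,S}\phi_T].$$
For $0\le k,s\le n-1$, define
$$A_{k,s}=(k+1)\binom sk\Big/\binom{n-1}k.$$
The ratio of binomial coefficients is the probability that a random training set of size $s$ contains $k$ given observations. Writing $\rho=s/(n-1)$, we therefore have
$$1-k(1-\rho)\le\frac{A_{k,s}}{k+1}\le\rho^k.\tag{3}$$
We call a nonnegative vector $\mathbf u=(u_0,\dots,u_{n-1})$ *feasible* if $\sum_sA_{k,s}u_s\le1$ for every $k$.

**Theorem 1.** *For all populations, propensity scores, learners and weights $\mathbf w$, the estimator $\hat\tau_{\mathbf w}$ is unbiased. For every feasible $\mathbf u$ that is positive on the support of $\mathbf w$,*
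$$\operatorname{Var}[\hat\tau_{\mathbf w}]=\frac1{n^2}\sum_{\emptyset\ne U\subseteq[n]}\Big(\sum_{i\in U}\mathbb E_{S\sim\mathcal D_i}\big[\hat e_{i,S}(U\setminus\{i\})\big]\Big)^2\le\frac1n\sum_{s:w_s>0}\frac{w_s^2}{u_s}L_s.$$

The binomial weights $\mathbf b$ are feasible, which gives part (a) of the next result. Part (b) is an elementary variant of sequential training. Both results are proved in Appendix A.

**Proposition 2.** *Let $V_1$ and $V_2$ be as in (2).*

*(a) The average of the split estimator over all partitions is $\hat\tau_{\mathbf b}$, and $\operatorname{Var}[\hat\tau_{\mathbf b}]\le V_1+\min\{V_2,0\}$.*

*(b) For each pair of observations, toss a fair coin to decide which one joins the training set of the other. Then (1) is unbiased with variance exactly $V_1$. The circular scheme of Section 1.1, with a uniformly random seating, is unbiased with variance exactly $L_{\lfloor(n-1)/2\rfloor}/n$.*

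**Computation.** The schemes in (b) use $n$ fits. Averaging $M$ independent partitions uses $2M$ fits and gives variance at most $V_1+V_2/M\le(1+1/M)V_1$. For general $\mathbf w$, we can replace Step 2 by $M$ independent draws per observation. This preserves unbiasedness and adds at most $\frac1{nM}\sum_sw_sL_s$ to the variance. Appendix A verifies these bounds.

**Double weighting.** The Double-Double loss of [WM24] is designed to bound $V_1$. With the estimators of Proposition 2, it bounds the entire variance. In particular, with held-out predictions,
$$\frac2{n^2}\sum_i\left(z_i\frac{1-p_i}{p_i^2}\big(y_i^{(1)}-f^{(1)}_{S(i)}(\mathbf x_i)\big)^2+(1-z_i)\frac{p_i}{(1-p_i)^2}\big(y_i^{(0)}-f^{(0)}_{S(i)}(\mathbf x_i)\big)^2\right)$$
is an observable variance estimate that is conservative in expectation for every learner.

**A single training size.** If $\mathbf w$ is concentrated on $s$, Theorem 1 gives
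$$\operatorname{Var}[\hat\tau_{\mathbf w}]\le\Big(\max_kA_{k,s}\Big)\frac{L_s}n.\tag{4}$$
The factor is $1$ exactly when $s\le(n-1)/2$. At the training sizes of three-fold, five-fold and ten-fold splitting, it tends to $4/3$, $2.048$ and about $3.87$. For leave-one-out training it is $n$.

The factor is attained. Take all outcomes to be zero and, for some $k\le s$, choose predictions with $e_{i,S}=c\sum_{T\subseteq S,|T|=k}\phi_T$ when $|S|=s$ and $e_{i,S}=0$ otherwise. The identity in Theorem 1 gives variance $A_{k,s}L_s/n$. By Jensen's inequality, any scheme with uniformly random training sets of size $s$, drawn independently of $\mathbf z$, has at least this variance on the example.

## 3 Minimax Analysis

We describe what is known about the learner by a nonzero vector $\mathbf q\ge0$ of *precisions*, and assume that
$$q_sL_s\le1\quad\text{for all }s.\tag{5}$$
Setting $q_s=0$ assumes nothing at size $s$. Define the linear program
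$$I(\mathbf q)=\max\Big\{\sum_su_sq_s:\ \mathbf u\text{ is feasible}\Big\}.$$
The value is finite because the constraint for $k=0$ reads $\sum_su_s\le1$. It is positive because $u_s=1/n$ is feasible, by the identity $\sum_{s<n}\binom sk=\binom n{k+1}$.

**Theorem 3.** *(a) Let $\mathbf u$ attain $I(\mathbf q)$ and set $w_s=u_sq_s/I(\mathbf q)$. For all $n$ and $\mathbf p$, and every learner and population satisfying (5), the estimator $\hat\tau_{\mathbf w}$ is unbiased and*
$$\operatorname{Var}[\hat\tau_{\mathbf w}]\le\frac1{nI(\mathbf q)}.$$

*(b) For all $\varepsilon,\alpha,B>0$ there is $n_0$ with the following property. Let $n\ge n_0$, $\mathbf p\in[\alpha,1-\alpha]^n$ and $\max_sq_s\le B\,I(\mathbf q)$. Then there is a learner such that every estimator $\hat\tau$, even one designed with full knowledge of that learner, has*
$$\mathbb E\big[(\hat\tau-\tau)^2\big]\ge\frac{1-\varepsilon}{nI(\mathbf q)}$$
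*on some population satisfying (5). If every $p_i=1/2$, the condition involving $B$ is unnecessary and $n_0$ depends only on $\varepsilon$.*

The proof is in Appendix C and uses a construction from Appendix B. With $M$ draws per observation, the bound in (a) grows by a factor of at most $1+1/M$, since $\sum_sw_sL_s\le1/I(\mathbf q)$. We now evaluate the theorem in two cases.

**Diminishing returns.** Suppose $q_s=q(s/(n-1))$ for a nonnegative, nondecreasing, concave function $q$ on $[0,1]$. This includes every bound $L_s\le C_0+C_1\rho^{-\gamma}$ with $C_0\ge0$, $C_1>0$ and $0<\gamma\le1$.

A supporting line at $1/2$ gives $q(\rho)\le a_0+2a_1\rho$, with $a_0,a_1\ge0$ and $a_0+a_1=q(1/2)$. Since $A_{0,s}=1$ and $A_{1,s}=2\rho$, we get $I(\mathbf q)\le q(1/2)$. The point mass at $\lfloor(n-1)/2\rfloor$ is feasible by (3), so concavity gives $I(\mathbf q)\ge\frac{n-2}{n-1}q(1/2)$. Also $q\le2q(1/2)$, so Theorem 3 applies with $B=3$. The minimax risk is therefore
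$$\frac{1+o(1)}{n\,q(1/2)}.$$

This is the first term of (2) for an even split, evaluated at the assumed learning curve. The circular scheme attains it without knowing $q$. In the worst case, nothing is gained by training on more than half of the data.

A single split into equal halves is suboptimal by a factor of two. In the example following (4) with $k=1$, the two halves make identical errors, so $V_2=V_1$.

**Steep curves.** Suppose $L_s\le(n-s)/n$, so that the error bound is proportional to the fraction of data withheld. Taking $u_s=1/n$ gives $I(\mathbf q)\ge\sum_{j=1}^n1/j$. Mixed training thus has variance at most $1/(n\log n)$.

For a single size $s$, taking $k=\lfloor q_s/2\rfloor$ in (3) gives $A_{k,s}\ge q_s/4$. By the example following (4), random equal-fold splitting with any number of folds has worst-case variance at least $1/(4n)$, however often it is repeated. Sequential training in random order has variance $n^{-2}\sum_sL_s$, which can exceed $1/(2n)$. Mixed training improves on all of these by a factor of order $\log n$.

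For fair-coin assignment, optimality also holds with no asymptotics.

**Theorem 4.** *Let $n\ge2$, let every $p_i=1/2$, and let $\nu_0,\dots,\nu_{n-1}\ge0$. Suppose that for every learner some estimator satisfies*
$$\mathbb E\big[(\hat\tau-\tau)^2\big]\le\frac1n\sum_s\nu_sL_s$$
*on every population. Then there is a probability vector $\mathbf w$, supported where $\nu_s>0$, for which $u_s=w_s^2/\nu_s$ is feasible (with $0/0=0$). Hence the unbiased estimator $\hat\tau_{\mathbf w}$ has the same guarantee for every learner.*

The proof is in Appendix D. In particular, at $p_i=1/2$ no estimator improves the factor in (4), at any $n$ or $s$.

## 4 Limitations and Conclusion

As in Theorem 1 of [WM24], we assume independent assignments with known propensity scores. The weights $\mathbf w$ must be chosen independently of the assignments. For general propensity scores, our lower bound is asymptotic and requires overlap and a bounded ratio $\max_sq_s/I(\mathbf q)$.

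The lower bounds use an artificial learner and place no bound on the outcomes. They describe what predictive accuracy alone can guarantee. A particular learner may do better without splitting, as in the experiments of [WM24]. Our results show that a guarantee better than ours must use more than the learning curve. We have not run experiments.

Within this setting, the second variance term of split training can always be removed. The remaining error is governed by the linear program $I(\mathbf q)$, and exact unbiasedness costs nothing in the leading constant.

## Appendix A: Mixed Training Variance

Let $\sigma_i=\sqrt{p_i(1-p_i)}$ and $m_i=(1-p_i)y_i^{(1)}+p_iy_i^{(0)}$, so that $e_{i,S}=(m_i-\hat y_{i,S})/\sigma_i$. The $i$th summand of (1), minus $y_i^{(1)}-y_i^{(0)}$, equals $(m_i-\hat y_i)/p_i$ when $z_i=1$ and $-(m_i-\hat y_i)/(1-p_i)$ when $z_i=0$. Hence
$$\hat\tau-\tau=\frac1n\sum_i\phi_i\,\frac{m_i-\hat y_i}{\sigma_i}.\tag{6}$$

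**Proof of Theorem 1.** The functions $\phi_T$ form an orthonormal basis for functions of $\mathbf z$. The population is fixed, so $e_{i,S}$ depends only on $\mathbf z_S$ and
$$e_{i,S}=\sum_{T\subseteq S}\hat e_{i,S}(T)\phi_T.$$
Since $i\notin S$, we have $\phi_i\phi_T=\phi_{T\cup\{i\}}$ for each such $T$. By (6),
$$n(\hat\tau_{\mathbf w}-\tau)=\sum_{U\ne\emptyset}C_U\phi_U,\qquad C_U=\sum_{i\in U}\mathbb E_{S\sim\mathcal D_i}\big[\hat e_{i,S}(U\setminus\{i\})\big].$$
There is no constant term, so the estimator is unbiased. Orthonormality gives the variance identity.

For the inequality, fix $U$ with $|U|=k+1$ and put $N_s=\binom{n-1}s$. Let $\sum^U$ denote the sum over pairs $(i,S)$ with $i\in U$, $U\setminus\{i\}\subseteq S\subseteq[n]\setminus\{i\}$ and $w_s>0$, where $s=|S|$. Cauchy–Schwarz gives
$$C_U^2=\Big({\sum}^U\frac{w_s}{N_s}\hat e_{i,S}(U\setminus\{i\})\Big)^2\le\Big({\sum}^U\frac{u_s}{N_s}\Big)\Big({\sum}^U\frac{w_s^2}{u_sN_s}\hat e_{i,S}(U\setminus\{i\})^2\Big).$$
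There are $k+1$ choices of $i$. For each, a fraction $A_{k,s}/(k+1)$ of the $N_s$ sets contain $U\setminus\{i\}$. The first factor is therefore at most $\sum_sA_{k,s}u_s\le1$.

Now sum over $U$. Each triple $(i,S,T)$ with $T\subseteq S$ occurs only for $U=T\cup\{i\}$. By Parseval's identity,
$$\sum_UC_U^2\le\sum_{s:w_s>0}\frac{w_s^2}{u_s}\sum_i\frac1{N_s}\sum_{S\not\ni i,\,|S|=s}\mathbb E[e_{i,S}^2]=n\sum_{s:w_s>0}\frac{w_s^2}{u_s}L_s.\qquad\blacksquare$$

**Proof of Proposition 2.** (a) Under a fair-coin partition, $S(i)$ has the distribution $\mathcal D_i$ for $\mathbf w=\mathbf b$. So $\hat\tau_{\mathbf b}$ is the conditional expectation of the split estimator given $\mathbf z$, and its variance is at most $V_1+V_2$.

The set $S(i)$ contains $k$ given other observations with probability $2^{-k}$. Thus $\sum_sA_{k,s}b_s=(k+1)2^{-k}\le1$. Theorem 1 with $\mathbf u=\mathbf w=\mathbf b$ bounds the variance by $V_1$.

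(b) Condition on the training sets $S_1,\dots,S_n$. Each term $\phi_ie_{i,S_i}$ of (6) has mean zero and second moment $\mathbb E[e_{i,S_i}^2]$. In both schemes, every pair $i\neq j$ has $i\notin S_j$ or $j\notin S_i$. In the first case $\phi_i$ is independent of $e_{i,S_i}\phi_je_{j,S_j}$, so the two terms are uncorrelated. The second case is symmetric.

The variance is therefore $n^{-2}\sum_i\mathbb E[e_{i,S_i}^2]$. In the first scheme $S_i$ has the law of $S(i)$. In the second it is uniform of size $\lfloor(n-1)/2\rfloor$. The same argument gives the variance of sequential training quoted in Section 3. $\blacksquare$

**Sampling the average.** Let $X_1,X_2$ be the contributions of the two parts of a partition to (6). Conditioning on the opposite part shows that $V_1=\mathbb E[X_1^2+X_2^2]$. Hence $V_2=2\,\mathbb E[X_1X_2]$ and $|V_2|\le V_1$. By the law of total variance, the average over $M$ independent partitions has variance
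$$\frac{V_1+V_2}M+\Big(1-\frac1M\Big)\operatorname{Var}[\hat\tau_{\mathbf b}]\le V_1+\frac{V_2}M.$$

With $M$ independent draws from each $\mathcal D_i$, the conditional mean given $\mathbf z$ is $\hat\tau_{\mathbf w}$. The conditional variance is at most $\frac1{n^2M}\sum_i\phi_i^2\,\mathbb E_{S\sim\mathcal D_i}[e_{i,S}^2]$, whose expectation is $\frac1{nM}\sum_sw_sL_s$.

## Appendix B: Hard Populations

We construct Gaussian populations in which $\tau$ can be shifted without changing anything the estimator sees. The shift moves the unobserved outcomes, and moves every prediction error by a matching amount.

Fix $\delta\in(0,1)$ and a probability vector $\mathbf a=(a_0,\dots,a_{n-1})$ with $a_0>0$. Define
$$P_s=\sum_ka_kA_{k,s},\qquad\lambda_k=a_k\Big/\binom n{k+1},\qquad Q_S=\sum_{T\subseteq S}\lambda_{|T|}\phi_T^2.$$
Then $a_0\le P_s\le n$. Since $\binom n{k+1}=\frac n{k+1}\binom{n-1}k$, we have $\mathbb E[Q_S]=P_s/n$ when $|S|=s$.

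Draw independent variables $c_U\sim N(0,\lambda_{|U|-1})$ for nonempty $U\subseteq[n]$ and $\eta_i\sim N(0,n/\delta)$ for $i\in[n]$. The errors we aim to realize are
$$e^*_{i,S}=\frac{\sqrt n}{P_s}\Big(\sum_{T\subseteq S}c_{T\cup\{i\}}\phi_T-\eta_i\big(Q_S-P_s/n\big)\Big),\qquad s=|S|.\tag{7}$$
These depend on $\mathbf z$ only through $\mathbf z_S$. Finally, put
$$H=\frac1n\sum_i\phi_i^2,\qquad W=\sum_{U\ne\emptyset}\lambda_{|U|-1}\phi_U^2.$$
Both have mean $1$. If every $p_i=1/2$, then $H=W=1$ and $Q_S=P_s/n$ identically.

**Lemma 5.** *For each $n$ there is one learner with the following property. For all $\mathbf p,\mathbf a,\delta$ there is a random population, drawn jointly with $(c,\eta)$ and independently of $\mathbf z$, such that:*

*(i) $|e_{i,S}-e^*_{i,S}|\le\delta/\sqrt n$ for all $i\notin S$ and all assignments.*

*(ii) For every estimator there are a random variable $Z$ and a standard normal $G$, with $G$ independent of $(Z,\mathbf z)$, such that*
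$$\Big|\sqrt n(\hat\tau-\tau)-Z-GH/\sqrt J\Big|\le\delta.$$
*Here $J$ is a function of $\mathbf z$ with $0<J\le W+\delta H+\delta$.*

**Proof.** *The population.* Draw preliminary outcomes $y_i^{*(1)},y_i^{*(0)}$ independently from $N(0,R^2)$, with $R$ chosen below. Define $m_i^*$ and $\tau^*$ from these outcomes. For $i\notin S$ and $\xi\in\{0,1\}^S$, the desired prediction is
$$g_{i,S}(\xi)=m_i^*-\sigma_ie^*_{i,S}(\xi).$$

We store these predictions so that only those with $\xi=\mathbf z_S$ can be read. The device is a one-time pad, as in lower bounds for adaptive data analysis [HU14]. For each $(i,S,\xi)$ and each $j\in S$, draw an independent key $\kappa_{i,S,\xi,j}\sim N(0,R^2)$. The covariate $\mathbf x_i$ lists the index $i$, a precision $h>0$, and the numbers
$$g_{i,S}(\xi)+\sum_{j\in S}\kappa_{i,S,\xi,j}\qquad\text{for all }S\not\ni i\text{ and all }\xi.\tag{8}$$

Let $\boldsymbol\kappa_j^{(t)}\in\mathbb R^N$ list the keys $\kappa_{i,S,\xi,j}$ with $\xi_j=t$. Its length $N$ depends only on $n$. Fix a Borel isomorphism $\iota:\mathbb R^N\to[0,1)$ and define the actual outcomes by
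$$y_j^{(t)}=h\Big(\big\lfloor y_j^{*(t)}/h\big\rfloor+\iota\big(\boldsymbol\kappa_j^{(t)}\big)\Big).$$
Then $|y_j^{(t)}-y_j^{*(t)}|\le h$. We take $h=\delta\min_i\sigma_i/\sqrt n$, so that $\sqrt n\,|\tau-\tau^*|\le2\sqrt n\,h\le\delta$.

*The learner.* Given the data in $S$, the learner reads $\boldsymbol\kappa_j^{(z_j)}$ from the fractional part of $y_j^{(z_j)}/h$ for each $j\in S$. At $\mathbf x_i$, it subtracts the relevant keys from the entry (8) with $\xi=\mathbf z_S$. It returns the result as both $f_S^{(1)}(\mathbf x_i)$ and $f_S^{(0)}(\mathbf x_i)$, and returns zero on inputs of any other form. This rule depends only on $n$. It gives $\hat y_{i,S}=g_{i,S}(\mathbf z_S)$, so $e_{i,S}-e^*_{i,S}=(m_i-m_i^*)/\sigma_i$. This proves (i).

*An invisible direction.* Fix $\mathbf z$. The data are determined by the entries (8), the outcomes $y_j^{*(z_j)}$ and the keys $\boldsymbol\kappa_j^{(z_j)}$. These quantities and $\tau^*$ are all linear in the Gaussian variables. We define a direction in these variables, writing a dot for the change along it.

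First set $\dot c_U=\lambda_{|U|-1}\phi_U$ and $\dot\eta_i=\phi_i$, evaluated at $\mathbf z$. By (7),
$$\dot e^*_{i,S}(\mathbf z_S)=\frac{\sqrt n}{P_s}\Big(\phi_iQ_S-\phi_i(Q_S-P_s/n)\Big)=\frac{\phi_i}{\sqrt n},$$
which does not depend on $S$.

Next, move only the unobserved outcome of each $i$, by the amount that makes $\dot m_i^*=\sigma_i\phi_i/\sqrt n$. Then $\dot g_{i,S}(\mathbf z_S)=0$ for every $S$. Apply (6) to the preliminary outcomes with $\hat y_i=0$. That estimator does not move, so
$$\sqrt n\,\dot\tau^*=-H.$$

Finally, for each $(i,S,\xi)$ with $\xi\ne\mathbf z_S$, choose one $j\in S$ with $\xi_j\ne z_j$ and set $\dot\kappa_{i,S,\xi,j}=-\dot g_{i,S}(\xi)$. This key is unobserved. Leave all other keys fixed. Every entry (8), observed outcome and observed key is now unchanged.

*Conclusion.* Standardize the nondegenerate Gaussian variables to a standard normal vector $\boldsymbol\omega$. Let $\mathbf d$ be the direction in these coordinates and let $J=\|\mathbf d\|^2>0$. The variables $c_U$ contribute $W$ to $J$, and the variables $\eta_i$ contribute $\delta H$. The changes to the outcomes and keys do not depend on $R$, so they contribute $O(R^{-2})$. There are finitely many assignments, so we can choose $R$ to make this last contribution at most $\delta$ for all of them.

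Write $\boldsymbol\omega=\boldsymbol\omega^\perp+G\,\mathbf d/\sqrt J$ with $\boldsymbol\omega^\perp$ orthogonal to $\mathbf d$. Given $\mathbf z$, the variable $G$ is standard normal and independent of $\boldsymbol\omega^\perp$. The estimator depends only on $\mathbf z$, $\boldsymbol\omega^\perp$ and its own randomness. With $Z=\sqrt n\,(\hat\tau-\tau^*(\boldsymbol\omega^\perp))$, we get $\sqrt n(\hat\tau-\tau^*)=Z+GH/\sqrt J$. This proves (ii). $\blacksquare$

## Appendix C: Minimax Risk

**Proof of Theorem 3(a).** By Theorem 1 and (5),
$$\operatorname{Var}[\hat\tau_{\mathbf w}]\le\frac1{nI(\mathbf q)^2}\sum_su_sq_s^2L_s\le\frac1{nI(\mathbf q)^2}\sum_su_sq_s=\frac1{nI(\mathbf q)}.\qquad\blacksquare$$

**Proof of Theorem 3(b).** Multiplying outcomes, predictions and estimates by $t$ multiplies both $L_s$ and the squared error by $t^2$. We may therefore assume $I(\mathbf q)=1$. Linear programming duality then gives a probability vector $\mathbf a^\circ$ with
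$$\sum_ka_k^\circ A_{k,s}\ge q_s\quad\text{for all }s.$$
Fix $\delta\in(0,1/4)$. We call the case $p_i\equiv1/2$ *balanced*. Below, "large $n$" depends only on $\delta$ in the balanced case, and on $\delta,\alpha,B$ otherwise.

*Step 1: removing high degrees.* We construct a probability vector $\mathbf a$, supported on $\{0,\dots,D\}$ with $D\le n-2$, such that
$$a_0\ge\delta/2\qquad\text{and}\qquad P_s\ge q_s/(1+2\delta)\ \text{ for all }s.\tag{9}$$

In the balanced case take $D=n-2$. We have $A_{n-1,s}\le\frac n{n-1}A_{n-2,s}$. Remove the mass $a^\circ_{n-1}$, add $\frac n{n-1}a^\circ_{n-1}$ at index $n-2$, and add $\delta$ at index $0$. For large $n$ the total mass is at most $1+2\delta$, and normalizing gives (9).

Otherwise let $k_1=\lceil2B/\delta\rceil$ and $\rho_1=1-1/(2k_1)$. Choose $D\ge k_1$, depending only on $B$ and $\delta$, such that $(k+1)\rho_1^k\le\delta$ for all $k>D$. Delete the entries of $\mathbf a^\circ$ above $D$, and add $\delta$ at each of the indices $0$ and $k_1$. By (3), the dual constraints still hold:

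- If $s/(n-1)\ge\rho_1$, then $\delta A_{k_1,s}\ge\delta k_1/2\ge B\ge q_s$.
- If $s/(n-1)<\rho_1$, the deleted entries contributed at most $\delta=\delta A_{0,s}$.

Normalizing again gives (9). We apply Lemma 5 with this $\mathbf a$.

*Step 2: fluctuations of the assignments.* In the balanced case $Q_S$, $H$ and $W$ are constant. Otherwise we claim that
$$\operatorname{Var}[Q_S]\le Cn^{-3},\qquad\operatorname{Var}[W]\le Cn^{-1},\qquad\operatorname{Var}[H]\le Cn^{-1},\tag{10}$$
where $C$ depends only on $D$ and $\alpha$.

The variables $\phi_T^2$ and $\phi_{T'}^2$ are independent when $T$ and $T'$ are disjoint. For sets of size at most $D+1$, their covariance is at most $\alpha^{-(D+1)}$, because $\phi_i^2\le1/\alpha$ and $\mathbb E[\phi_T^2]=1$. There are at most $n^{k+k'-1}$ intersecting pairs with sizes $k$ and $k'$. A set of size $k$ has coefficient $O(n^{-k-1})$ in $Q_S$, and $O(n^{-k})$ in $W$ and $H$. Summing over the boundedly many sizes proves (10).

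In both cases, for large $n$,
$$\Pr\big(H^2/J\ge1-3\delta\big)\ge1-\delta.\tag{11}$$
This follows from Chebyshev's inequality, the bound $J\le W+\delta H+\delta$, and $1/(1+2\delta)>1-3\delta$.

*Step 3: the learning curve.* Let $\mathcal E$ be the event that
$$\sum_{|U|=k+1}c_U^2\le(1+\delta)a_k\ \text{ for all }k\le D,\qquad\text{and}\qquad\sum_i\eta_i^2\le2n^2/\delta.$$
There are at most $n$ conditions. Since $D\le n-2$, each nontrivial one concerns a chi-squared variable with at least $n$ degrees of freedom. The standard bound $\Pr(\chi^2_r>(1+\delta)r)\le e^{-r\delta^2/8}$ gives $\Pr(\mathcal E^c)\le ne^{-n\delta^2/8}$.

Fix a population in $\mathcal E$ and average over $i$, $S$ and $\mathbf z$ as in the definition of $L_s$. By orthonormality, the first part of (7) has mean square
$$\frac1{P_s^2}\sum_kA_{k,s}\sum_{|U|=k+1}c_U^2\le\frac{1+\delta}{P_s}.$$
The second part vanishes in the balanced case. Otherwise, by (10) and $P_s\ge\delta/2$, its mean square is at most
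$$\frac1{P_s^2}\cdot\frac{2n^2}\delta\cdot\frac C{n^3}\le\frac{\delta^2}{P_s}$$
for large $n$. The discrepancy in Lemma 5(i) is at most $\delta/\sqrt{P_s}$, since $P_s\le n$.

The triangle inequality now gives $\sqrt{L_s}\le(1+3\delta)/\sqrt{P_s}$. With (9), every population in $\mathcal E$ satisfies
$$q_sL_s\le(1+3\delta)^3\quad\text{for all }s.\tag{12}$$

*Step 4: the risk.* For $\Gamma>0$ let $\psi(x)=\min\{x^2,\Gamma\}$. This function is $2\sqrt\Gamma$-Lipschitz and nondecreasing in $|x|$. Anderson's inequality [And55] gives $\mathbb E[\psi(x+\gamma G)]\ge\mathbb E[\psi(\gamma G)]$ for all real $x,\gamma$. Condition on $(Z,\mathbf z)$ in Lemma 5(ii) and use (11). For every estimator,
$$\mathbb E\big[n(\hat\tau-\tau)^2\,\mathbf 1_{\mathcal E}\big]\ge(1-\delta)\,\mathbb E\big[\psi(\sqrt{1-3\delta}\,G)\big]-2\delta\sqrt\Gamma-\Gamma ne^{-n\delta^2/8}.$$
Hence some population in $\mathcal E$ has $n\,\mathbb E[(\hat\tau-\tau)^2]$ at least the right side.

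Rescale the outcomes and the learner by $(1+3\delta)^{-3/2}$. This turns (12) into (5) and divides the lower bound by $(1+3\delta)^3$. Choosing first $\Gamma$ large, then $\delta$ small, and then $n$ large makes the result at least $1-\varepsilon$. $\blacksquare$

## Appendix D: Finite-Sample Optimality

**Proof of Theorem 4.** Take the learner of Lemma 5 and an estimator with the assumed guarantee. Fix a probability vector $\mathbf a$ with $a_0>0$.

Since every $p_i=1/2$, the second part of (7) vanishes. Averaging over the population as well gives $\mathbb E[(e^*_{i,S})^2]=1/P_s$. We also have $H=1$ and $J\le1+2\delta$. Lemma 5 and the triangle inequality yield
$$\sqrt{\mathbb E[L_s]}\le P_s^{-1/2}+\delta,\qquad\sqrt{n\,\mathbb E[(\hat\tau-\tau)^2]}\ge(1+2\delta)^{-1/2}-\delta.$$
Average the guarantee over the random population and let $\delta\to0$. The learner does not depend on $\delta$ or $\mathbf a$, so
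$$\sum_s\frac{\nu_s}{P_s}\ge1\qquad\text{whenever }a_0>0.\tag{13}$$
In particular $\boldsymbol\nu\ne0$.

For probability vectors $\mathbf w$ supported where $\nu_s>0$, define
$$F(\mathbf w,\mathbf a)=\sum_{s:\nu_s>0}\frac{w_s^2}{\nu_s}\sum_ka_kA_{k,s}.$$
When $a_0>0$, the minimum over $\mathbf w$ is attained at $w_s\propto\nu_s/P_s$. It equals $(\sum_s\nu_s/P_s)^{-1}$, which is at most $1$ by (13). By continuity, $\min_{\mathbf w}F(\mathbf w,\mathbf a)\le1$ for every probability vector $\mathbf a$.

The function $F$ is continuous, convex in $\mathbf w$ and linear in $\mathbf a$, and both range over compact convex sets. The minimax theorem gives one $\mathbf w$ with $F(\mathbf w,\mathbf a)\le1$ for all $\mathbf a$. Taking $\mathbf a$ to be each point mass shows that $u_s=w_s^2/\nu_s$ is feasible. Theorem 1 then gives $\operatorname{Var}[\hat\tau_{\mathbf w}]\le\frac1n\sum_s\nu_sL_s$ for every learner and population. $\blacksquare$
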